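\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\title{A Pointwise Proof of the Two-Budget Expansion\\ for Robust Deep Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training protects a hedging policy against an opponent who moves market trajectories within an optimal-transport (OT) budget and reweights them within a $\phi$-divergence budget. Schneider, Looser, Garin, Liu, and Kuhn showed that, to first order, the worst-case loss exceeds the nominal loss by a gradient-norm term plus a standard-deviation term. We give a short proof of this theorem under its original hypotheses. The upper bound is the integral of one pointwise inequality, obtained by using Young's inequality twice. The lower bound is the value of their explicit attack, whose first-order accuracy follows at the same time. The argument needs neither a reduction of the ambiguity set nor an expansion of either single-budget problem. It also shows that the remainder is uniform in the baseline weights.
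\end{abstract}

\section{Introduction}

Deep hedging fits a trading policy to a sample of market trajectories \citep{buehler2019}. The sample may misrepresent the future because its paths are wrong or because their probabilities are wrong. \citet{schneider2026} assign a transport budget $\varepsilon$ to the first error and a divergence budget $\tau$ to the second. Their main theorem, on which their training method \textsc{WRAP} rests, expands the worst-case expected loss as
\[
V(\varepsilon,\tau)=\bar L+\Upsilon\varepsilon+\sqrt{2/\phi''(1)}\,\sigma\sqrt\tau+o(\varepsilon+\sqrt\tau).
\]
Here $\bar L$ and $\sigma$ are the mean and standard deviation of the loss, and $\Upsilon$ is an $L^q$ norm of its gradient.

The difficulty is that the budgets interact, since transport is charged under the reweighted law. The original proof, which is the only one we know, rewrites $V$ as a nested supremum by disintegrating the couplings. It confines the feasible multipliers to a neighborhood of one, expands the inner transport problem uniformly on that neighborhood, expands the outer reweighting problem, and compares the suprema. We work instead with a \emph{single} starting point, destination, and likelihood ratio, and integrate only at the end. Our contributions are as follows.

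\medskip
\noindent\textbf{One inequality for both budgets.}
Lemma~\ref{lem:pointwise} bounds the reweighted loss of a moved trajectory in terms of four fractions, each of which has mean at most one under every feasible coupling. Integration gives the upper bound, and all the intermediate optimization problems disappear. Evaluating the attack once then proves both the expansion and the accuracy of the attack.

\medskip
\noindent\textbf{A remainder that is uniform in the reference law.}
The original proof takes $\tau$ small relative to the least baseline weight. Our inequality holds for all likelihood ratios, so it has no such threshold. As a result, the expansion is uniform in the weights and extends to reference laws with infinite support.

\medskip
\noindent The ingredients have precedents. The upper bound is a weak-duality argument with explicit multipliers, as in \citet[Proposition~4.1]{blanchetshapiro2023} for the divergence alone. Treating transport first and reweighting second mirrors the dual formula of \citet{birrell2023}. The attack and its evaluation are due to \citet{schneider2026}. What we add is the joint inequality and the proof built on it. Independently of that proof, Section~\ref{sec:coverage} gives a short derivation of their remaining theorem, on coverage under drift. Appendix~\ref{app:related} discusses the literature further, and Appendix~\ref{app:proofs} contains all proofs.

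\section{Deep Hedging Around a Weighted Sample}
\label{sec:setup}

We use the setting of \citet{schneider2026}. A trajectory records $d$ market variables at dates $0,\dots,T$ and belongs to a set $\Xi\subseteq\R^m$, where $m=d(T+1)$. We fix the hedge parameter $\vartheta$ and write $f=\ell_{\mathrm{DH}}(\vartheta;\cdot)\colon\Xi\to\R$ for its pathwise loss. The financial form of $f$ plays no role below.

\subsection{Trajectory Geometry}

Let $p\in(1,\infty)$ and $q=p/(p-1)$. Given $\kappa_t,\lambda_i>0$, displacements and gradients are measured by
\[
\|\Delta\|\coloneqq\Bigl(\sum_i\bigl(\lambda_i\max_t\kappa_t|\Delta^i_t|\bigr)^p\Bigr)^{1/p},
\qquad
\|v\|_*\coloneqq\Bigl(\sum_i\Bigl(\sum_t\frac{|v^i_t|}{\lambda_i\kappa_t}\Bigr)^q\Bigr)^{1/q}.
\]
These norms are dual: $\langle v,\Delta\rangle\le\|v\|_*\|\Delta\|$, and there is a Borel map $h$ with $h(0)=0$ such that $\|h(v)\|=1$ and $\langle v,h(v)\rangle=\|v\|_*$ for $v\ne0$. Appendix~\ref{app:dual} verifies these facts, and we use nothing else about the norms.

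\subsection{Reference Law and Loss Regularity}

Observations $X_1,\dots,X_N\in\Xi$ and a probability vector $w$ define the reference law $\mu\coloneqq\sum_nw_n\delta_{X_n}$. Its support is denoted by $S$.

\begin{assumption}[Loss regularity]
\label{ass:loss}
The function $f$ is bounded and Borel. Each $X_n$ is an interior point of $\Xi$ at which $f$ is differentiable, with gradient $g(X_n)$.
\end{assumption}

We write
\begin{gather*}
\bar L\coloneqq\E_\mu[f],\qquad F\coloneqq f-\bar L,\qquad G\coloneqq\|g\|_*,\qquad M\coloneqq\sup f-\inf f,\\
\sigma\coloneqq\E_\mu[F^2]^{1/2},\qquad \Upsilon\coloneqq\E_\mu[G^q]^{1/q}.
\end{gather*}
Thus $\E_\mu[F]=0$ and $|F|\le M$.

\section{Two-Budget OT--\texorpdfstring{$\phi$}{phi} Sensitivity}
\label{sec:two-budget}

\subsection{The Ambiguity Set}

Let $\phi\colon[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$. We call $\phi$ \emph{locally regular} if it is $C^2$ near $1$ and $\phi''(1)>0$. Since $1$ minimizes $\phi$, we then have
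\begin{equation}
\label{eq:taylor}
\phi(z)=(1+o(1))\,\frac{(z-1)^2}{c^2}\quad\text{as }z\to1,
\qquad c\coloneqq\sqrt{2/\phi''(1)}.
\end{equation}

\begin{definition}[Two-budget ambiguity set and robust value]
\label{def:set}
For $\varepsilon,\tau\ge0$, a law $\eta$ on $\Xi$ belongs to $\mathcal B_{\varepsilon,\tau}(\mu)$ if there are laws $\pi'\ll\pi$ on $\Xi\times\Xi$ such that $\pi$ has first marginal $\mu$, $\pi'$ has second marginal $\eta$, and
\[
\int\phi\Bigl(\frac{d\pi'}{d\pi}\Bigr)\,d\pi\le\tau,
\qquad
\int\|y-x\|^p\,d\pi'(x,y)\le\varepsilon^p.
\]
The robust value is $V(\varepsilon,\tau)\coloneqq\sup\{\E_\eta[f]:\eta\in\mathcal B_{\varepsilon,\tau}(\mu)\}$.
\end{definition}

\subsection{First-Order Expansion}

The following is the main theorem of \citet[Section~3.2]{schneider2026}.

\begin{restatable}[Joint first-order approximation]{theorem}{MainTheorem}
\label{thm:main}
If $\phi$ is locally regular and Assumption~\ref{ass:loss} holds, then, as $(\varepsilon,\tau)\to(0,0)$,
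\begin{equation}
\label{eq:main}
V(\varepsilon,\tau)=\bar L+\Upsilon\varepsilon+c\sigma\sqrt\tau+o(\varepsilon+\sqrt\tau).
\end{equation}
\end{restatable}

The budgets may vanish at unrelated rates, and any of $\varepsilon,\tau,\Upsilon,\sigma$ may be zero. To prove the upper bound, we fix $\delta>0$ and enlarge each coefficient by $\delta$:
\begin{equation}
\label{eq:constants}
A\coloneqq\Upsilon+\delta,\qquad B\coloneqq\sigma+\delta,\qquad K\coloneqq c+\delta,\qquad H\coloneqq G+\delta.
\end{equation}
On $S$, define the shifted loss
\[
u\coloneqq F+\frac{A\varepsilon}{q}\,\frac{H^q}{A^q}.
\]

\begin{restatable}[Pointwise bound]{lemma}{PointwiseBound}
\label{lem:pointwise}
Under the hypotheses of Theorem~\ref{thm:main}, the following holds for all sufficiently small $\varepsilon,\tau>0$. We have $|u-F|\le\delta$ on $S$, and for all $x\in S$, $y\in\Xi$, and $z\ge0$,
\begin{equation}
\label{eq:pointwise}
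zF(y)\le F(x)
+A\varepsilon\left[\frac1q\,\frac{H(x)^q}{A^q}+\frac1p\,\frac{z\|y-x\|^p}{\varepsilon^p}\right]
+KB\sqrt\tau\left[\frac12\,\frac{u(x)^2}{B^2}+\frac12\,\frac{\phi(z)}{\tau}\right].
\end{equation}
\end{restatable}

When $z=d\pi'/d\pi$, each bracket has $\pi$-mean at most one, as in the textbook proof of H\"older's inequality. The interaction of the budgets is confined to the appearance of $u$ in place of $F$ in the second bracket. It is negligible because $u-F=O(\varepsilon)$.

\subsection{The Matching Attack}

For a density $a$ with respect to $\mu$ and a map $b\colon S\to\R^m$, let $\eta^{a,b}$ be the image of the measure $a\mu$ under $x\mapsto x+\varepsilon b(x)$. The attack of \citet[Section~3.3]{schneider2026} is $\widehat\eta_{\varepsilon,\tau}\coloneqq\eta^{a,b}$ with
\begin{equation}
\label{eq:attack}
a=1+\alpha_\tau F,\qquad b=(G/\widehat\Upsilon)^{q-1}h(g),\qquad \widehat\Upsilon\coloneqq\E_\mu[aG^q]^{1/q}.
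\end{equation}
Here $\alpha_\tau$ is the supremum of all $\alpha\ge0$ for which $1+\alpha F\ge0$ on $S$ and $\E_\mu[\phi(1+\alpha F)]\le\tau$. By convention, $\alpha_\tau=0$ if $\sigma=0$, and $b=0$ if $\widehat\Upsilon=0$.

\begin{restatable}[First-order accuracy of the attack]{theorem}{AttackTheorem}
\label{thm:attack}
Under the hypotheses of Theorem~\ref{thm:main}, $\widehat\eta_{\varepsilon,\tau}\in\mathcal B_{\varepsilon,\tau}(\mu)$ for all sufficiently small budgets, and $V(\varepsilon,\tau)-\E_{\widehat\eta_{\varepsilon,\tau}}[f]=o(\varepsilon+\sqrt\tau)$.
\end{restatable}

Theorems~\ref{thm:main} and~\ref{thm:attack} are proved together in Appendix~\ref{app:main}.

\subsection{Uniformity in the Reference Law}

The proof of Lemma~\ref{lem:pointwise} never uses the individual weights. This leads to a stronger form of Theorem~\ref{thm:main}.

\begin{restatable}[Uniform expansion]{proposition}{UniformExpansion}
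\label{prop:uniform}
Let $\phi$ be locally regular and let $f$ be bounded and Borel. Let $S$ be any nonempty Borel set such that $\Xi$ contains a ball of fixed positive radius around each point of $S$. Suppose that a bounded Borel map $g\colon S\to\R^m$ satisfies
\[
\sup_{x\in S}|f(x+\Delta)-f(x)-\langle g(x),\Delta\rangle|=o(\|\Delta\|)\quad\text{as }\Delta\to0.
\]
Then the expansion in Theorem~\ref{thm:main} holds uniformly over all laws $\mu$ with $\mu(S)=1$.
\end{restatable}

Taking $S=\{X_1,\dots,X_N\}$ shows that Assumption~\ref{ass:loss} alone makes the remainder uniform in $w$.

\section{Drift-Aware Coverage}
\label{sec:coverage}

The other theorem of \citet[Section~2.2]{schneider2026}, which specializes a result of \citet{keehan2025}, calibrates the transport radius when the data drift. Let $W_p$ be the Wasserstein distance induced by $\|\cdot\|$, and set
\[
\Neff\coloneqq\Bigl(\sum_nw_n^2\Bigr)^{-1},\qquad D_p\coloneqq\Bigl(\sum_nw_n(N-n+1)^p\Bigr)^{1/p}.
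\]

\begin{restatable}[Coverage and next-period risk]{theorem}{CoverageTheorem}
\label{thm:coverage}
Let $\Xi$ be Polish with diameter $R\in(0,\infty)$. Let $X_n\sim P_n$ be independent, with $W_\infty(P_n,P_{n+1})\le\varrho$ for $n=1,\dots,N$. Put $\nu=p/(2p+m)\in(0,1/2)$, $c_1=2R^{-2p}$, and $c_2=(1+5^{m/2})R^p$. For every probability vector $w$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
W_p(\mu,P_{N+1})\le\varepsilon_\varrho\coloneqq D_p\varrho+\Biggl(c_2\Neff^{-\nu}+\sqrt{\frac{\log(1/\beta)}{c_1\Neff}}\Biggr)^{1/p}.
\]
On this event, for all $\vartheta$ simultaneously, $\E_{P_{N+1}}[f]\le\sup\{\E_\eta[f]:W_p(\eta,\mu)\le\varepsilon_\varrho\}$.
\end{restatable}

The original statement asserts the existence of such $c_1,c_2,\nu$ depending only on $m,p,R$, so it is recovered in full. (The case $R=0$ is trivial.) Our proof compares $\mu$ with its own mean $\sum_nw_nP_n$. This avoids both an i.i.d.\ proxy sample and the convergence rates of \citet{fournier2015}, although those rates allow a larger $\nu$.

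\section{Conclusion}

The two-budget expansion follows from one pointwise inequality and the value of one explicit attack. Near the nominal point, the inequality is Young's. Away from it, the inequality holds because the loss is bounded and $\phi$ is convex.

\medskip
\noindent\textbf{Limitations and Future Research.}
Like the original theorem, our results concern a fixed hedge, a bounded loss, and $p>1$, and they give no rate for the remainder. Under stronger smoothness assumptions, one could seek a rate by letting $\delta$ shrink with the budgets.

\begin{thebibliography}{99}

\bibitem[Bartl et~al.(2021)]{bartl2021}
D.~Bartl, S.~Drapeau, J.~Ob\l\'oj, and J.~Wiesel.
Sensitivity analysis of Wasserstein distributionally robust optimization problems.
\emph{Proceedings of the Royal Society A}, 477(2256), 2021.

\bibitem[Birrell and Ebrahimi(2023)]{birrell2023}
J.~Birrell and R.~Ebrahimi.
Optimal transport regularized divergences: Application to adversarial robustness.
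arXiv:2309.03791, 2023.

\bibitem[Blanchet et~al.(2023)]{blanchet2023}
J.~Blanchet, D.~Kuhn, J.~Li, and B.~Ta\c{s}kesen.
Unifying distributionally robust optimization via optimal transport theory.
arXiv:2308.05414, 2023.

\bibitem[Blanchet and Shapiro(2023)]{blanchetshapiro2023}
J.~Blanchet and A.~Shapiro.
Statistical limit theorems in distributionally robust optimization.
arXiv:2303.14867, 2023.

\bibitem[Boissard and Le~Gouic(2011)]{boissard2011}
E.~Boissard and T.~Le~Gouic.
On the mean speed of convergence of empirical and occupation measures in Wasserstein distance.
arXiv:1105.5263, 2011.

\bibitem[Buehler et~al.(2019)]{buehler2019}
H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood.
Deep hedging.
\emph{Quantitative Finance}, 19(8), 2019.

\bibitem[Duchi et~al.(2021)]{duchi2021}
J.~C. Duchi, P.~W. Glynn, and H.~Namkoong.
Statistics of robust optimization: A generalized empirical likelihood approach.
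\emph{Mathematics of Operations Research}, 46(3), 2021.

\bibitem[Fournier and Guillin(2015)]{fournier2015}
N.~Fournier and A.~Guillin.
On the rate of convergence in Wasserstein distance of the empirical measure.
\emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Gao et~al.(2024)]{gao2024}
R.~Gao, X.~Chen, and A.~J. Kleywegt.
Wasserstein distributionally robust optimization and variation regularization.
\emph{Operations Research}, 72(3), 2024.

\bibitem[Gotoh et~al.(2020)]{gotoh2020}
J.~Gotoh, M.~J. Kim, and A.~E.~B. Lim.
Worst-case sensitivity.
arXiv:2010.10794, 2020.

\bibitem[Keehan et~al.(2025)]{keehan2025}
D.~S.~T. Keehan, E.~J. Anderson, and W.~Wiesemann.
Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data.
arXiv:2510.18566, 2025.

\bibitem[Lam(2016)]{lam2016}
H.~Lam.
Robust sensitivity analysis for stochastic systems.
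\emph{Mathematics of Operations Research}, 41(4), 2016.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[Schneider et~al.(2026)]{schneider2026}
P.~J. Schneider, L.~Looser, A.~Garin, S.~Liu, and D.~Kuhn.
Adversarial training for deep hedging in nonstationary markets.
arXiv:2610.07162, 2026.

\bibitem[Yam and Lau(2026)]{yam2026}
H.~M. Yam and C.~P. Lau.
Move and reweight: Robust accuracy under joint distribution shifts reduces to margins.
arXiv:2612.05369, 2026.

\end{thebibliography}

\appendix

\section{Extended Related Work}
\label{app:related}

\textit{Single-budget sensitivity.}
The gradient term for Wasserstein balls appears in \citet{bartl2021} and \citet{gao2024}, and the direction $b$ in \eqref{eq:attack} is the H\"older extremizer familiar from that theory. The standard-deviation term for divergence balls appears in \citet{lam2016}, \citet{duchi2021}, and \citet{gotoh2020}. Closest in method, \citet{blanchetshapiro2023} obtain it from a linear tilt and an explicit dual multiplier, uniformly over laws on a fixed bounded interval whose variance is bounded away from zero. We use none of these expansions.

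\medskip
\noindent\textit{Joint transport and reweighting.}
Definition~\ref{def:set} descends from \citet{blanchet2023}, who treat the likelihood ratio as an additional coordinate, as we do in \eqref{eq:pointwise}. For a single combined budget, \citet{birrell2023} derive a dual problem in which the convex conjugate of $\phi$ is applied to the transport transform of the loss. In Lemma~\ref{lem:pointwise}, the function $u$ is an explicit majorant of such a transform, and no duality theorem is needed. \citet{yam2026} give first- and second-order expansions for single-radius balls that allow both mechanisms. For their Hellinger--Kantorovich ball, the two sensitivities add in quadrature.

\medskip
\noindent\textit{Weighted empirical laws.}
The decomposition into effective sample size and drift is due to \citet{keehan2025}, who also use bounded differences. Bounding a Wasserstein distance by matching mass within the cells of a partition is classical; see, for example, \citet{boissard2011}.

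\section{Proofs}
\label{app:proofs}

\subsection{Dual Norm}
\label{app:dual}

Put $s_i\coloneqq\sum_t|v^i_t|/(\lambda_i\kappa_t)$. By H\"older's inequality,
\[
\langle v,\Delta\rangle\le\sum_is_i\,\lambda_i\max_t\kappa_t|\Delta^i_t|\le\|v\|_*\|\Delta\|.
\]
For $v\ne0$, set $h(v)^i_t\coloneqq\operatorname{sgn}(v^i_t)\,(s_i/\|v\|_*)^{q-1}/(\lambda_i\kappa_t)$. Since $(q-1)p=q$, this gives $\|h(v)\|=1$ and $\langle v,h(v)\rangle=\|v\|_*$.

\subsection{Joint Expansion and Attack}
\label{app:main}

Young's inequality states that $st\le s^q/q+t^p/p$ for $s,t\ge0$. We use it with exponents $(q,p)$ and with exponents $(2,2)$.

\PointwiseBound*

\begin{proof}
By Assumption~\ref{ass:loss} and \eqref{eq:taylor}, there is $r\in(0,1)$ such that, for all $x\in S$,
\[
F(y)-F(x)\le H(x)\|y-x\|\ \text{ if }\|y-x\|\le r,
\qquad
|z-1|\le K\sqrt{\phi(z)}\ \text{ if }|z-1|\le r.
\]
Take $\varepsilon,\tau>0$ so small that
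\begin{equation}
\label{eq:small}
\frac{\varepsilon\sup_SH^q}{qA^{q-1}}\le\delta,
\qquad
\frac{Ar^p}{p\varepsilon^{p-1}}\ge M,
\qquad
\frac{Br}{2K\sqrt\tau}\ge M+\delta.
\end{equation}
The first condition gives $|u-F|\le\delta$, and hence $|u|\le M+\delta$.

\smallskip\noindent\textit{Transport.} We have
\begin{equation}
\label{eq:transport}
F(y)-F(x)\le A\varepsilon\left[\frac1q\,\frac{H(x)^q}{A^q}+\frac1p\,\frac{\|y-x\|^p}{\varepsilon^p}\right].
\end{equation}
If $\|y-x\|\le r$, this follows from Young's inequality for $H(x)/A$ and $\|y-x\|/\varepsilon$. Otherwise, the right side is at least $M$ by \eqref{eq:small}.

\smallskip\noindent\textit{Reweighting.} We have
\begin{equation}
\label{eq:reweight}
(z-1)u(x)\le KB\sqrt\tau\left[\frac12\,\frac{u(x)^2}{B^2}+\frac12\,\frac{\phi(z)}{\tau}\right].
\end{equation}
If $|z-1|\le r$, this follows from Young's inequality for $|u(x)|/B$ and $\sqrt{\phi(z)/\tau}$. Otherwise, convexity, $\phi(1)=0$, and $\phi(1\pm r)\ge r^2/K^2$ give $\phi(z)\ge r|z-1|/K^2$. The right side is then at least $(M+\delta)|z-1|$ by \eqref{eq:small}.

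\smallskip
Inequality \eqref{eq:transport} says that $F(y)\le u(x)+(A\varepsilon/p)\|y-x\|^p/\varepsilon^p$. Multiply by $z$, write $zu=u+(z-1)u$, and insert \eqref{eq:reweight}. The result is \eqref{eq:pointwise}.
\end{proof}

\MainTheorem*
\AttackTheorem*

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:attack}]
\textit{Upper bound.}
Let $\varepsilon,\tau>0$ satisfy \eqref{eq:small}, and let $\eta,\pi,\pi'$ be as in Definition~\ref{def:set}. Integrate \eqref{eq:pointwise} against $\pi$ with $z=(d\pi'/d\pi)(x,y)$. The left side becomes $\E_\eta[f]-\bar L$, and $F(x)$ has mean zero. Each of the four fractions has mean at most one. For $z\|y-x\|^p/\varepsilon^p$ and $\phi(z)/\tau$, these are the budget constraints. For the other two, the triangle inequality gives $\|H\|_{L^q(\mu)}\le A$ and $\|u\|_{L^2(\mu)}\le B$. Therefore
\begin{equation}
\label{eq:upper}
V(\varepsilon,\tau)\le\bar L+(\Upsilon+\delta)\varepsilon+(c+\delta)(\sigma+\delta)\sqrt\tau.
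\end{equation}
Since $V$ is nondecreasing in each budget, \eqref{eq:upper} extends to $\varepsilon=0$ and to $\tau=0$ by taking limits on the right. As $\delta>0$ is arbitrary, this proves ``$\le$'' in \eqref{eq:main}.

\smallskip\noindent\textit{Lower bound.}
Suppose that a density $a$ and a map $b$ stay bounded as the budgets vanish and satisfy
\begin{equation}
\label{eq:feasible}
\E_\mu[\phi(a)]\le\tau,\qquad \E_\mu[a\|b\|^p]\le1.
\end{equation}
For small $\varepsilon$, the points $x+\varepsilon b(x)$ lie in $\Xi$. Let $\pi$ and $\pi'$ be the images of $\mu$ and $a\mu$ under $x\mapsto(x,x+\varepsilon b(x))$. Then $d\pi'/d\pi=a(x)$, so $\eta^{a,b}\in\mathcal B_{\varepsilon,\tau}(\mu)$. By differentiability,
\begin{equation}
\label{eq:value}
\E_{\eta^{a,b}}[f]=\bar L+\E_\mu[aF]+\varepsilon\,\E_\mu[a\langle g,b\rangle]+o(\varepsilon).
\end{equation}

Now take $a,b$ from \eqref{eq:attack}. If $\sigma>0$, the convex function $\psi(\alpha)\coloneqq\E_\mu[\phi(1+\alpha F)]$ equals $(1+o(1))(\alpha\sigma/c)^2$ as $\alpha\downarrow0$, by \eqref{eq:taylor}. It is thus nondecreasing, and near zero it is continuous and strictly increasing. For small $\tau$, it follows that $\psi(\alpha_\tau)=\tau$ and $\alpha_\tau\sigma=(1+o(1))c\sqrt\tau$. If $\sigma=0$, then $a=1$. In both cases,
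\[
\E_\mu[a]=1,\qquad a\to1,\qquad \E_\mu[\phi(a)]\le\tau,\qquad \E_\mu[aF]=\alpha_\tau\sigma^2=c\sigma\sqrt\tau+o(\sqrt\tau).
\]
Hence $\widehat\Upsilon\to\Upsilon$, and $b$ stays bounded (it vanishes if $\Upsilon=0$). Since $(q-1)p=q$, we also have $\E_\mu[a\|b\|^p]\le1$ and $\E_\mu[a\langle g,b\rangle]=\widehat\Upsilon$. So the attack is feasible, and \eqref{eq:value} gives
\[
V(\varepsilon,\tau)\ge\E_{\widehat\eta_{\varepsilon,\tau}}[f]=\bar L+\Upsilon\varepsilon+c\sigma\sqrt\tau+o(\varepsilon+\sqrt\tau).
\]
Together with the upper bound, this proves both theorems.
\end{proof}

\subsection{Uniform Expansion}

\UniformExpansion*

\begin{proof}
Fix $\delta\in(0,c)$ and use the notation \eqref{eq:constants}. In the proof of Lemma~\ref{lem:pointwise}, the quantities $r$, $M$, and $\sup_SH$ do not depend on $\mu$, while $A,B\ge\delta$. Thus \eqref{eq:small} and \eqref{eq:upper} hold on a range of budgets independent of $\mu$.

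For the lower bound, take
\[
a=1+(c-\delta)\sqrt\tau\,F/B,\qquad b=(G/A)^{q-1}h(g).
\]
All estimates below are uniform in $\mu$. We have $a=1+O(\sqrt\tau)$ and $b=O(1)$. For small $\tau$, the function $a$ is therefore a density, and $\phi(a)\le\tau F^2/B^2$ by \eqref{eq:taylor}. Also $\E_\mu[aG^q]=\Upsilon^q+O(\sqrt\tau)\le\Upsilon^q+\delta^q\le A^q$. This verifies \eqref{eq:feasible}, and \eqref{eq:value} yields
\[
V(\varepsilon,\tau)\ge\bar L+(c-\delta)\frac{\sigma^2}{B}\sqrt\tau+\frac{\Upsilon^q}{A^{q-1}}\,\varepsilon+O(\varepsilon\sqrt\tau)+o(\varepsilon).
\]
Here $\sigma^2/B\ge\sigma-\delta$, and convexity of $t\mapsto t^q$ gives $\Upsilon^q/A^{q-1}\ge A-q\delta=\Upsilon-(q-1)\delta$. Since $\sigma\le M$ and $\delta$ is arbitrary, the upper and lower bounds agree to first order, uniformly in $\mu$.
\end{proof}

\subsection{Coverage Under Drift}

We use the inequality of \citet{mcdiarmid1989}. If $U$ is a measurable function of independent variables and changing the $n$-th variable changes $U$ by at most $w_n$, then $\mathbb P(U>\E[U]+t)\le\exp(-2t^2/\sum_nw_n^2)$ for all $t>0$.

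\CoverageTheorem*

\begin{proof}
Put $\bar P\coloneqq\sum_nw_nP_n$. The triangle inequality gives $W_p(P_n,P_{N+1})\le(N-n+1)\varrho$. Mixing couplings with the weights $w_n$ then gives $W_p(\bar P,P_{N+1})\le D_p\varrho$.

Let $\gamma\coloneqq\Neff^{-1/(2p+m)}\le1$. By volume comparison, a maximal $\gamma R/2$-separated subset of $\Xi$ has $J\le(1+4/\gamma)^m\le(5/\gamma)^m$ points. Assigning each point of $\Xi$ to a nearest one, with ties broken by index, partitions $\Xi$ into Borel cells $C_1,\dots,C_J$ of diameter at most $\gamma R$. All mass except
\[
U\coloneqq\tfrac12\sum_j|\mu(C_j)-\bar P(C_j)|
\]
can be matched within cells, so $W_p(\mu,\bar P)^p\le R^p(\gamma^p+U)$.

Each $\mu(C_j)$ has mean $\bar P(C_j)$ and variance at most $\sum_nw_n^2P_n(C_j)$. These variances sum to at most $1/\Neff$, so the Cauchy--Schwarz inequality gives $\E[U]\le\sqrt{J/\Neff}\le5^{m/2}\Neff^{-\nu}$. Changing $X_n$ changes $U$ by at most $w_n$, and $\gamma^p=\Neff^{-\nu}$. Hence, with probability at least $1-\beta$,
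\[
W_p(\mu,\bar P)^p\le R^p\Biggl((1+5^{m/2})\Neff^{-\nu}+\sqrt{\frac{\log(1/\beta)}{2\Neff}}\Biggr).
\]
The triangle inequality now gives $W_p(\mu,P_{N+1})\le\varepsilon_\varrho$. This event does not depend on $\vartheta$, and on it $P_{N+1}$ is admissible in the stated supremum.
\end{proof}

\end{document}
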